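# SPARSE, SHALLOW COUNTERFACTUAL GRAPHS AT EVERY SEQUENCE GIVE LENGTH-INDEPENDENT PARALLEL DECODING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Dependency-structured generation attaches a prerequisite graph to each completed sequence and then decodes without the graph. We determine what graphs obtained from single-token perturbations guarantee about parallel decoding. Take an autoregressive teacher with positive conditionals over $q$ tokens, and draw an edge whenever substituting one token changes the prediction of another. Suppose the graph of *every* sequence, likely or not, has in-degree at most $k$ and depth at most $d$. We prove that a graph-free masked decoder samples the teacher exactly, and violates no edge, in at most $R=1+k^2+\dots+k^{2(d-1)}$ rounds. The bound depends on neither the length $L$ nor the vocabulary. The result tolerates weak dependence: if omitted influences are bounded by fixed thresholds summing to at most $q^{-18kd}/2$ per token, Jacobi decoding returns an exact sample in $O(R\log L)$ expected forward passes. Exponential dependence on depth is unavoidable. For $k\ge27$, $d\ge10$ and exponentially large vocabularies, $k^{\Omega(d)}$ rounds can be necessary for every decoder that commits tokens irrevocably and independently within a round, even if it may violate edges and have total variation error $0.99$. The length-independent guarantee fails if tokens are hidden instead of substituted, or if only likely sequences are probed.

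## 1 INTRODUCTION

A simple way to find the evidence behind a prediction is to perturb one earlier token and see whether the prediction moves. Repeating this for all pairs of positions gives a directed graph for each completed sequence. MAPLE (Anonymous, 2026) trains masked diffusion language models on reveal orders compatible with such graphs and discards the graphs at inference. The hope is that tokens with no path between them can be generated together. Its theory, however, concerns a student that reveals one token at a time. It leaves open whether a graph-free decoder can respect the graphs, and whether shallow graphs allow few rounds.

There are two obstacles. First, single-token probes miss joint effects. If a prediction depends on the conjunction of two bits and both are zero, neither bit is a parent, although the prediction cannot be made while both are masked. Second, the graph is known only after generation. Taking the union over all sequences does not help. If the first token decides whether the odd or the even positions depend on their left neighbors, every graph has depth at most three, but their union contains a chain through the whole sequence.

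We show that sparsity overcomes both obstacles. Suppose that an autoregressive teacher is probed by substitution at every possible sequence, and that all resulting graphs have in-degree at most $k$ and depth at most $d$. If no influence is omitted, then $1+k^2+\dots+k^{2(d-1)}$ rounds suffice for exact, violation-free decoding (Theorem 1). We make no assumption about how the effects of different tokens combine. If sufficiently weak influences are omitted, Jacobi decoding remains exact at the cost of a logarithmic factor. The proof uses the left-to-right order to turn every highest-order interaction into an edge that extends any existing path. Huang's sensitivity theorem bounds how often this step is needed.

We also show that the worst-case price of discarding the graph is $k^{\Theta(d)}$ rounds, for $k\ge27$ and $d\ge10$ (Theorem 2). Constant in-degree and depth $O(\log L)$ can force $\Omega(L^{1/3})$ rounds on every accurate masked decoder when the vocabulary is exponentially large. Over a binary vocabulary they can force $\Omega(L)$ rounds on violation-free decoders with positive token probabilities. Finally, we identify what survives without a common left-to-right order, why two weaker probes give no such guarantee, and how MAPLE's training graph can be changed so that its optimal student attains our bound.

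## 2 A COUNTERFACTUAL FORMULATION OF PREREQUISITES

Let $\mathcal V$ be a vocabulary of size $q\ge2$, and let $x\in\mathcal V^L$ with $L\ge2$. We write $x^{j\to v}$ for $x$ with its $j$th token replaced by $v$. A *state* is a partially masked sequence. Its *completions* are all sequences that agree with its visible tokens.

### 2.1 PRELIMINARY: TEACHERS AND COUNTERFACTUAL GRAPHS

A *teacher* consists of strictly positive distributions $\phi_i(\cdot\mid x)$ on $\mathcal V$, where $\phi_i$ depends only on $x_{<i}$. It defines $p(x)=\prod_i\phi_i(x_i\mid x)$. With $f_i(x)=\log\phi_i(\cdot\mid x)$, the influence of $j$ on $i$ at $x$ is

$$\operatorname{Inf}_{ji}(x):=\max_{v\in\mathcal V}\big\|f_i(x^{j\to v})-f_i(x)\big\|_\infty. \tag{1}$$

**Definition 1 (Structured teacher).** Fix thresholds $w_{ji}\ge0$, independent of $x$, with $\sum_jw_{ji}\le\varepsilon$ for every $i$. The *counterfactual graph* $G(x)$ has an edge $j\to i$ when $\operatorname{Inf}_{ji}(x)>w_{ji}$. Its *depth* is the largest number of vertices on a directed path. For integers $k,d\ge1$, the teacher is *$(k,d,\varepsilon)$-structured* if $G(x)$ has in-degree at most $k$ and depth at most $d$ for every $x\in\mathcal V^L$.

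When $\varepsilon=0$, every nonzero influence is an edge.

### 2.2 GRAPH-FREE DECODERS

A *masked decoder* starts from the all-mask state. In each round it selects a nonempty set of masked positions, samples their tokens independently, and commits them permanently. The selection may be random and may depend on all earlier states. The token distributions may depend on those states and on the selected set. There is no other shared randomness. The decoder is *positive* if every token distribution has full support, as with a softmax.

A run with output $x$ *violates* an edge $j\to i$ of $G(x)$ if $j$ is committed in the same round as $i$ or later. This is the criterion used to evaluate MAPLE.

Call a position $i$ *settled* at a state if $\phi_i$ is the same at all completions. The *settled decoder* commits all settled masked positions in each round, sampling each from this common distribution.

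**Proposition 1 (Violation-free decoding).** *Let $\varepsilon=0$. A positive decoder almost surely violates no edge if and only if it almost surely commits only settled positions. In that case, on every output, it commits each position no earlier than the settled decoder does.*

The settled decoder is therefore the fastest positive decoder that follows the graphs. The proof is in Appendix A.

We also study *Jacobi decoding* (Wiggers & Hoogeboom, 2020; Song et al., 2021), which revises a full draft using the teacher itself. Draw independent unit exponential clocks $\zeta_{i,v}$ once. Starting from a fixed draft $Y^0$, iterate

$$Y^{t+1}=\Phi(Y^t),\qquad \Phi_i(y):=\arg\min_v\ \zeta_{i,v}/\phi_i(v\mid y), \tag{2}$$

with ties broken by a fixed rule. Each iteration is one teacher forward pass. Solving from left to right shows that $\Phi$ has a unique fixed point $X$ and that $X\sim p$. Stopping when the draft no longer changes thus gives an exact sample.

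## 3 FROM GRAPH DEPTH TO DECODING ROUNDS

### 3.1 A LENGTH-INDEPENDENT UPPER BOUND

**Theorem 1 (Counterfactual depth bounds parallel time).** *For a $(k,d,\varepsilon)$-structured teacher, let*

$$R:=\sum_{a=0}^{d-1}k^{2a},\qquad \eta:=3q^k\varepsilon .$$

*(i) Some masked decoder, using only the visible state, stops within $R$ rounds on every run and violates no edge of influence greater than $\eta$. Its output law $\hat p$ satisfies $\mathrm{KL}(p\|\hat p)\le L\eta^2/2$. When $\varepsilon=0$, this is the settled decoder, and it is exact and violation-free.*

*(ii) For every initial draft and every integer $n\ge1$, Jacobi decoding satisfies*

$$\Pr(Y^{nR}\ne X)\le L\,\big(q^{18kd}\varepsilon\big)^n. \tag{3}$$

Part (i) asserts that a decoder exists. Part (ii) is algorithmic and requires no knowledge of the graphs, the thresholds, $k$ or $d$. If $\varepsilon\le q^{-18kd}/2$, the draft equals the exact sample after $R\lceil\log_2(L/\delta)\rceil$ passes with probability at least $1-\delta$. This tolerance does not shrink with $L$.

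The main idea is as follows. Take a highest-order interaction among the masked inputs of prediction $i$, and let $j$ be its leftmost position. A highest-order interaction survives every assignment to the other positions. We may therefore choose the prefix before $j$ to create a longest path into $j$, and then still activate $j\to i$. So $j$ is strictly shallower than $i$. Revealing all such $j$ recursively lowers the interaction order, which starts at no more than $k^2$. Appendix B contains the proof.

### 3.2 A MATCHING LOWER BOUND

**Theorem 2 (Exponential dependence on depth).** *Let $m\ge2$ and $h\ge1$ be integers, let $0<\delta<1$, and put $k=(m+1)(4m+1)$ and $d=8h+2$.*

*(i) There is a $(k,d,0)$-structured teacher with $L=\Theta(m^{3h})$ and $\log q\le\operatorname{poly}(L,\log(1/\delta))$ such that every masked decoder that always stops in fewer than $m^h$ rounds has $\mathrm{TV}(p,\hat p)\ge1-\delta$.*

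*(ii) There is a binary $(k,d,0)$-structured teacher on which the settled decoder takes at least $\max\{m^h,L/(4m+1)\}$ rounds with probability at least $1-\delta$. The same holds for Jacobi decoding from the all-zero draft.*

Given any $k\ge27$ and $d\ge10$, taking the largest admissible $m$ and $h$ gives $m^h=k^{\Omega(d)}$. This matches Theorem 1 up to the constant in the exponent. Taking $h=1$ shows that bounded depth without sparsity gives no length-independent bound.

The construction, in Appendix C, passes a message through repetition codes. Making a decoded message sensitive to one substitution requires corrupting its code, and later tokens shut off when they detect this. A long computation thus has no long counterfactual path at any sequence.

### 3.3 GRAPHS WITHOUT A COMMON ORDER

MAPLE's framework also permits edges in both directions. To model this, let each positive predictor $\phi_i(\cdot\mid x)$ depend on every token except $x_i$, and define $G(x)$ with zero thresholds.

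**Theorem 3 (Order-free prerequisites).** *Suppose every $G(x)$ is acyclic, with in-degree at most $k$ and depth at most $d$. Then $p(x)=\prod_i\phi_i(x_i\mid x)$ is a probability distribution. The map in Equation 2 has a unique fixed point $X\sim p$, and each $X_i$ is a function of the clocks at a fixed set of at most $q^{3kd}$ positions. However, there is such a family with $L=q=4$ for which every positive masked decoder violates an edge with positive probability.*

Exact sampling therefore remains local, but a positive decoder may be unable to follow the prerequisites. Appendix D derives this from the fixed-point theorem of Shih & Dong (2005).

## 4 CONSEQUENCES FOR GRAPH-INDUCED TRAINING

### 4.1 CHOOSING THE PROBE

MAPLE's counterfactual extractor mainly hides tokens, and it examines only training sequences. Either choice is enough to lose the guarantee of Theorem 1. For a teacher that also accepts a context with one hidden token, let the *ablation graph* of $x$ contain $j\to i$ when hiding $x_j$ changes $\phi_i$.

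**Proposition 2 (Weaker probes).** *Fix $0<\delta<1$. For arbitrarily large $L$, there are teachers of each of the following kinds, over exponentially large vocabularies, for which every masked decoder with total variation error below $1-\delta$ needs $\Omega(L^{1/3})$ rounds on some run.*

*(i) The ablation graph of every sequence has in-degree at most $1$ and depth at most $4$.*

*(ii) With probability at least $1-\delta$ over $x\sim p$, the zero-threshold graph $G(x)$ has in-degree at most $1$ and depth at most $2$.*

Appendix E obtains both examples by repeating tokens.

### 4.2 CHOOSING THE TRAINING GRAPH

MAPLE's uniform-ready process draws $x\sim p$ and repeatedly reveals a uniformly chosen masked position whose ancestors in the training graph are visible. Its unrestricted population-optimal student uses the conditional law of the next position and token given the visible state (Anonymous, 2026, Equation 12 and Theorem 1).

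Let $G^+(x)$ contain $j\to i$ whenever the settled decoder, on output $x$, commits $j$ in an earlier round than $i$.

**Proposition 3 (A violation-free training target).** *Let the data law be that of a $(k,d,0)$-structured teacher. The optimal student for $G$ can violate $G$, even when $L=3$. The optimal student for $G^+$ never violates $G$. Committing at once all positions to which that student assigns positive selection probability samples $p$ exactly within $R$ rounds.*

Appendix F gives the proof.

## 5 RELATED WORK

**Rounds of parallel decoding.** Anari et al. (2024) sample arbitrary distributions in $\tilde O(L^{2/3})$ rounds using all conditional marginals. Other guarantees use information-theoretic measures of the whole distribution (Zhao & Cai, 2026; Wainwright, 2026), or particular families such as Markov chains and walks (Wen et al., 2026; Bansal et al., 2026). Jiang et al. (2025) simulate a given circuit using auxiliary tokens, and *Finite-Round Theory* (2026) studies the depth of a given factorization. Closest in purpose, Ringel et al. (2026) control parallel sampling error by pairwise influence under a sub-additivity assumption. Theorem 1 assumes neither a shallow factorization nor sub-additivity. Liu & Yin (2022) parallelize single-site dynamics by correlated sampling, using an influence matrix maximized over configurations. Our Jacobi analysis uses the same kind of coupling, but constrains strong influences one sequence at a time.

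**Value-dependent graphs.** Sampling a variable once its distribution is determined is standard for contingent Bayesian networks (Milch et al., 2005). In circuit timing, counterfactual paths correspond to statically sensitized paths, which are known to underestimate delay (McGeer & Brayton, 1989). Theorems 1 and 2 quantify the analogous gap when all assignments to all nodes are probed. Uniqueness of fixed points under locally acyclic interaction graphs is due to Shih & Dong (2005), and Richard (2008) extended it to larger alphabets. Baumeler & Wolf (2016) study consistent processes that have no causal order. Theorem 3 adds a locality bound in terms of depth.

**Sensitivity.** We use the theorems of Huang (2019) and Nisan & Szegedy (1994). Lemma 1 adapts the counting argument of Simon (1983). Lowering degree by fixing a variable in every top monomial is due to Nisan and Smolensky (see Buhrman & de Wolf, 2002). Our additional observation is that the leftmost variable of such a monomial has smaller counterfactual depth.

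## 6 CONCLUSION

Substitution graphs that are sparse and shallow at every sequence certify fast graph-free generation. With no influence omitted, the worst-case number of rounds is $k^{\Theta(d)}$ for $k\ge27$ and $d\ge10$. The hypothesis is strong, and we do not claim that any trained language model satisfies it. Proposition 2 shows that it cannot simply be restricted to likely sequences. We have not determined the constant in the exponent, the best tolerance in Equation 3, or whether Theorem 2(i) holds over a fixed vocabulary.

## A PROOF OF PROPOSITION 1

If $i$ is settled, substituting a masked token never changes $\phi_i$ at any completion. Hence all parents of $i$ in the final graph are already visible.

Conversely, suppose that with positive probability the decoder selects an unsettled position $i$ at a state $z$. The completions of $z$ are connected by single substitutions. Some completion $x$ therefore has an edge $j\to i$ with $j$ masked in $z$. A positive decoder goes on to output $x$ with positive probability, and then violates this edge. This argument does not use the left-to-right order.

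A settled position stays settled when more tokens are revealed. By induction on rounds, on any given output, the settled decoder's visible set contains that of every decoder that commits only settled positions. □

## B PROOF OF THEOREM 1

The *sensitivity* of a Boolean function is the maximum, over inputs, of the number of coordinates whose flip changes its value. Its *block sensitivity* is the corresponding maximum number of disjoint sets whose flip changes its value. If the sensitivity is at most $k$, the real multilinear degree is at most $k^2$ (Huang, 2019). Block sensitivity is at most twice the squared degree (Nisan & Szegedy, 1994), and hence at most $2k^4$.

### B.1 Removing weak influences

**Lemma 1 (Cells).** *Let $F$ map $\Sigma^n$ into a normed space, where $|\Sigma|=s\ge2$. Let $w_1,\dots,w_n\ge0$ have sum $W$. Call a substitution at coordinate $j$ light if it changes $F$ by at most $w_j$. Suppose that at every point at most $k$ coordinates admit a substitution that is not light. Call the connected components under light substitutions cells. Then:*

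*(a) every cell contains at least an $s^{-k}$ fraction of $\Sigma^n$;*

*(b) $F$ has diameter at most $3s^kW$ on every cell;*

*(c) the cell containing $y$ is a function of a fixed set of at most $ks^{2k}$ coordinates of $y$.*

*Proof.* (a) Let $N(y)$ be the set of points reachable from $y$ by light substitutions at distinct coordinates. For $r\le n-k$, there are at least

$$(n-k)(n-k-1)\cdots(n-k-r+1)\,(s-1)^r$$

such paths of length $r$. Each ends at Hamming distance $r$, and at most $r!$ share an endpoint. Hence $|N(y)|\ge\sum_r\binom{n-k}{r}(s-1)^r=s^{n-k}$. This bound is trivial if $n<k$.

(b) The case $W=0$ is immediate, so let $W>0$. On $N(y)$, the value of $F$ is within $W$ of $F(y)$. Suppose a light path from $y$ reaches a point where $\|F-F(y)\|>3s^kW$. For $a=0,\dots,s^k$, let $y_a$ be its first point with $\|F(y_a)-F(y)\|\ge3aW$. Each step changes $F$ by at most $W$, so this distance is less than $(3a+1)W$. The values $F(y_a)$ are therefore pairwise more than $2W$ apart. The $s^k+1$ sets $N(y_a)$ are then disjoint, contradicting their sizes.

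(c) Let $g(y)$ be the cell of $y$. At each point, $g$ is sensitive to at most $k$ coordinates. If $g$ depends on $j$, choose $a,b$ such that

$$H(y):=\mathbf 1\{g(y^{j\to a})\ne g(y^{j\to b})\}$$

is not identically zero. At each point, $H$ is sensitive to at most $2k$ coordinates. By (a) with zero weights, $H=1$ on at least an $s^{-2k}$ fraction of points. At each of these points, $g$ is sensitive to $j$. Averaging over points shows that there are at most $ks^{2k}$ such coordinates $j$. □

Apply Lemma 1 to $f_i$ with weights $w_{ji}$. Let $g_i(y)$ be the cell of $y$, encoded as a unit vector with one coordinate per cell. We have four facts:

- $g_i$ depends only on $y_{<i}$.
- $g_i$ depends on at most $K:=kq^{2k}$ positions.
- $f_i$ has diameter at most $\eta$ on each cell.
- If substituting $y_j$ changes $g_i(y)$, then $j\to i$ is an edge of $G(y)$.

### B.2 Short schedules

Fix $x$. For a set $A$ of positions, write $[A]=\{y:y_A=x_A\}$. Let $\operatorname{ht}_A(i)$ be the largest number of vertices on a path ending at $i$ in any $G(y)$ with $y\in[A]$. This quantity cannot increase when $A$ grows.

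A *schedule* of length $T$ from $A$ is a chain $A=A_0\subseteq\dots\subseteq A_T$ such that $g_j$ is constant on $[A_{t-1}]$ whenever $j\in A_t\setminus A_{t-1}$. Schedules can be padded and concatenated. The termwise union of schedules from $A$ is again a schedule. Put

$$R_0=B_0=0,\qquad R_h=1+k^2R_{h-1},\qquad B_h=1+KB_{h-1}.$$

**Lemma 2 (Depth to schedule).** *If $\operatorname{ht}_A(i)\le h$, some schedule from $A$ has length $R_h$, adds at most $B_h$ positions, and ends with a set containing $i$.*

*Proof.* We use induction on $h$. The case $h=0$ is vacuous, since every height is at least one.

For a nonempty set $M$ disjoint from $A$, values $a,b\in\mathcal V^M$, and $y\in[A]$, define the mixed difference

$$D_M^{a,b}(y):=\sum_{S\subseteq M}(-1)^{|S|}\,g_i(a_S,b_{M\setminus S},y_{-M}). \tag{4}$$

The *order* of $g_i$ on $[A]$ is the largest $|M|$ for which some such difference is nonzero. It is zero if there is none, in which case $g_i$ is constant on $[A]$.

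On the Boolean cube in Equation 4, each coordinate of $g_i$ is a Boolean function of sensitivity at most $k$. Up to sign, the difference is the coefficient of the full monomial. By Huang's theorem the order is at most $k^2$.

Suppose the order is $r\ge1$. Call $j$ a *leader* if $j=\min M$ for a set $M$ of size $r$ with a nonzero difference $D_M^{a,b}$. We claim that every leader satisfies

$$\operatorname{ht}_A(j)\le\operatorname{ht}_A(i)-1. \tag{5}$$

Changing one coordinate of $y$ outside $A\cup M$ changes $D_M^{a,b}(y)$ by a difference of order $r+1$, which is zero. Thus $D_M^{a,b}$ is a nonzero constant on $[A]$.

Choose $y\in[A]$ whose graph has a path with $\operatorname{ht}_A(j)$ vertices ending at $j$. Pair the terms of Equation 4 that differ only at $j$. Since their sum is nonzero, there is $y'\in[A]$, equal to $y$ outside $M$, at which substituting position $j$ changes $g_i$. Hence $j\to i$ lies in $G(y')$. Since $j=\min M$, we have $y'_{<j}=y_{<j}$. Edges into positions up to $j$ depend only on this prefix, so the chosen path also lies in $G(y')$. Appending $j\to i$ proves Equation 5.

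By induction, each leader has a schedule of length $R_{h-1}$ adding at most $B_{h-1}$ positions. Take their termwise union, and let $A'$ be its final set. A nonzero difference of order $r$ on $[A']$ would also be one on $[A]$, but its leader lies in $A'$. So the order on $[A']$ is at most $r-1$.

We still have $\operatorname{ht}_{A'}(i)\le h$, so the argument can be repeated. After at most $k^2$ phases, $g_i$ is constant, and one more step adds $i$. The total length is at most $R_h$. Every leader is one of the at most $K$ positions on which $g_i$ depends, and no position is a leader twice. Hence at most $1+KB_{h-1}=B_h$ positions are added. □

### B.3 The masked decoder

Choose a representative of each cell, and let $\tilde\phi_i(\cdot\mid x)$ be $\phi_i$ at the representative of $g_i(x)$. In each round, commit every masked $i$ for which $g_i$ is constant over the completions, sampling from $\tilde\phi_i$. The leftmost masked position always qualifies.

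Consider a run with output $x$ and any schedule from $\varnothing$. By induction, the visible set after $t$ rounds contains $A_t$. Since $\operatorname{ht}_\varnothing(i)\le d$, Lemma 2 shows that all positions are committed within $R_d=R$ rounds.

If $j$ is committed no earlier than $i$, then all sequences $x^{j\to v}$ have the same $g_i$. Thus $\operatorname{Inf}_{ji}(x)\le\eta$.

The selection rule is deterministic, so exactly one run outputs $x$, and $\hat p(x)=\prod_i\tilde\phi_i(x_i\mid x)$. This is an autoregressive factorization. For a fixed prefix, let $Z=\log(\phi_i(v)/\tilde\phi_i(v))$ with $v\sim\phi_i$. Then $|Z|\le\eta$, and Hoeffding's lemma gives

$$1=\mathbb Ee^{-Z}\le e^{-\mathbb EZ+\eta^2/2}.$$

So $\mathbb EZ\le\eta^2/2$, and the chain rule gives the KL bound.

When $\varepsilon=0$, the function $g_i$ is constant over the completions exactly when $\phi_i$ is. The decoder is then the settled decoder. This proves (i).

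### B.4 A linear bound for the remaining influence

**Lemma 3.** *If $g_i$ is constant on $[A]$, there are $c_j\ge0$ with $\sum_jc_j\le\gamma:=31k^5q^k\varepsilon$ such that*

$$\|f_i(y)-f_i(x)\|_\infty\le\sum_{j:\,y_j\ne x_j}c_j\qquad\text{for all }y\in[A]. \tag{6}$$

*Proof.* Let $u(y)$ be the left side, so $u(y)\le\eta$. Let $M(y)=\{j:y_j\ne x_j\}$ and $w(y)=\sum_{j\in M(y)}w_{ji}$.

List the $y\in[A]$ with $1\le|M(y)|\le k$ in nonincreasing order of $u$. Keep a point if its set $M(y)$ is disjoint from those of all points already kept. Set $c_j=w_{ji}+u(y)$ if $j\in M(y)$ for a kept $y$, and $c_j=w_{ji}$ otherwise.

Every listed point satisfies Equation 6, because its set meets that of a kept point with at least as large a value. If Equation 6 fails, take a counterexample $y$ with $|M(y)|$ minimal. Then $|M(y)|>k$. For each $j\in M(y)$, minimality gives

$$u(y)-u(y^{j\to x_j})>c_j\ge w_{ji}.$$

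So $i$ has more than $k$ parents in $G(y)$, a contradiction.

It remains to bound $\sum_jc_j$. Let $b=2k^4+1$ and $C=3\cdot2^kb$. We claim that for each $a>0$, fewer than $b$ kept points satisfy both $u(y)>a$ and $w(y)\le a/C$.

Suppose $b$ of them do. Restrict $f_i$ to the Boolean cube in which each position of their disjoint sets takes either its value in $x$ or its value in the corresponding kept point. The weights on this cube sum to at most $ba/C$. By Lemma 1(b), $f_i$ has diameter at most $a$ on each cell of this cube. None of the $b$ points is therefore in the cell of $x$. The indicator of that cell has sensitivity at most $k$ and block sensitivity at least $b>2k^4$, which is impossible.

Kept points with $u(y)\le2Cw(y)$ have total value at most $2C\varepsilon$. Group the others by $u(y)\in(a,2a]$, for $a=\eta/2,\eta/4,\dots$. By the claim, each group has at most $2k^4$ points, so these have total value at most $4k^4\eta$. Since $C\le9\cdot2^kk^4$,

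$$\sum_jc_j\le\varepsilon+k(2C\varepsilon+4k^4\eta)\le31k^5q^k\varepsilon.\qquad\square$$

### B.5 Jacobi decoding

We first recall a standard property of shared clocks (see Daliri, Musco & Suresh, arXiv:2408.07978). Two distributions $\mu,\nu$ both select $v$ in Equation 2 with probability

$$\Big(\sum_{v'}\max\{\mu_{v'}/\mu_v,\ \nu_{v'}/\nu_v\}\Big)^{-1}\ge\mu_v\,e^{-2\|\log\mu-\log\nu\|_\infty}.$$

Given that $\mu$ selects $v$, the distribution $\nu$ therefore selects a different token with probability at most $2\|\log\mu-\log\nu\|_\infty$.

Condition throughout on $X=x$. This event is $\bigcap_i\{\Phi_i(x)=x_i\}$, so clocks at different positions remain independent. Define

$$\rho_t:=\sup_{t'\ge t}\max_i\Pr(Y_i^{t'}\ne x_i).$$

Fix $i$ and $t'\ge t$, and take the schedule $\varnothing=A_0\subseteq\dots\subseteq A_R$ for $i$ from Lemma 2. If $Y_i^{t'+R}\ne x_i$, there is a first $s\ge1$ with $Y^{t'+s}\notin[A_s]$. Then, for some $j\in A_s$, both of the following hold:

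1. $Y^{t'+s-1}$ agrees with $x$ at the positions of $A_{s-1}$ before $j$.
2. $\Phi_j(Y^{t'+s-1})\ne x_j$.

Fix $s$ and $j\in A_s$. The prefix $Y_{<j}^{t'+s-1}$ depends only on clocks before $j$, and $g_j$ is constant on $[A_{s-1}]$. Condition on those clocks, and apply the coupling bound and Lemma 3 to the sequence $(Y_{<j}^{t'+s-1},x_{\ge j})$. The two events occur together with probability at most

$$2\sum_lc_l\Pr(Y_l^{t'+s-1}\ne x_l)\le2\gamma\rho_t.$$

A union bound over $s$ and $j$ gives $\rho_{t+R}\le2\gamma RB_d\,\rho_t$.

Finally, $R\le B_d\le K^d\le q^{3kd}$ and $2\gamma\le q^{12k}\varepsilon$. Thus $\rho_{nR}\le(q^{18kd}\varepsilon)^n$. Summing over positions and averaging over $x$ proves (ii). □

## C PROOF OF THEOREM 2

We first construct conditionals that may contain zeros, with sequence law $p_0$. We then mix each conditional with the uniform distribution, giving the latter weight $\beta=\delta/(2L)$. Mixing is injective, so it preserves which substitutions change a conditional. It also gives $\mathrm{TV}(p,p_0)\le\delta/2$.

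### C.1 Hiding a chain

The sequence is a list of *items*, each a stage or a junction. Each item receives a message in $\mathcal V$ from the preceding item, and the first receives a constant. Fix a default symbol $0$.

A *stage* is a block whose conditionals read only its incoming message and its own earlier tokens. Its outgoing message is its last token. Assume that each token reads at most $m$ tokens of its stage, and that paths within a stage have at most $D$ vertices.

A *junction* $J$ is a block of $4m+1$ tokens. Its outgoing message is their strict majority, or $0$ if there is none. Let $e(J)$ be $4m+1$ minus the largest multiplicity of a symbol in $J$.

Let $W_0$ be one stage. For $a\ge1$, use new items to form

$$W_a=J_0\,W_{a-1}\,J_1\,W_{a-1}\cdots W_{a-1}\,J_m .$$

Call $J_0,\dots,J_m$ the *top group* of $W_a$, and put $E_t=\sum_{u<t}e(J_u)$. Each token of $J_t$ copies its incoming message if $E_t\le2(m-t)$, and equals $0$ otherwise.

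The full sequence is $W_h$. It has $N:=m^h$ stages and at most $3N$ junctions. Under $p_0$, every junction is unanimous and forwards its message.

**Lemma 4.** *At every sequence, the graph has in-degree at most $(m+1)(4m+1)$ and depth at most $2D+4h-2$.*

*Proof.* A junction token reads at most $m$ junctions of its group and at most $4m+1$ tokens of the preceding item. A stage token reads at most $m+(4m+1)$ tokens. This gives the in-degree bound.

There are no edges within a junction. One substitution changes each $E_t$ by at most one. Consequently:

1. An edge from a junction $J$ to the next item requires $e(J)\ge2m$, since otherwise its majority cannot change.
2. Any edge into $J_t$ requires $E_t\le2(m-t)+1$.
3. An edge into $J_t$ from its own group requires $E_t\ge2(m-t)$.

Consider a path inside $W_a$ that visits top junctions $J_u$ and $J_t$, with $u<t$. By (2), $e(J_u)\le2m-1$. By (1), the path must go from $J_u$ directly to another top junction. So its top vertices are consecutive.

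Suppose it has three consecutive top vertices, in $J_u,J_{u'},J_t$. Then (3) and (2) give

$$2(m-u')\le E_{u'}\le E_t\le2(m-t)+1,$$

contradicting $u'<t$. So it has at most two.

Edges enter a copy of $W_{a-1}$ only at its first item and leave only from its last. By induction, a path inside $W_a$ that starts in its first item, or ends in its last item, has at most $D+2a$ vertices. An arbitrary path either lies inside one copy of $W_{a-1}$, or consists of at most two such pieces and at most two top vertices. The latter has at most $2(D+2(a-1))+2$ vertices. Induction completes the proof. □

### C.2 The stages for part (i)

Let $\mathbb F$ be a field of size $Q$, the least power of two with $Q\ge(2N^L/\delta)^2$. The length $L$ below does not depend on $Q$. Let

$$P=\{(s,u,v):1\le s\le N,\ 1\le u<v\le N\},\qquad \mathcal V=\mathbb F^P\times\mathbb F^N.$$

The initial message is zero. Stage $s$ contains the following tokens, in order:

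- **Sources.** For $1\le u\le N$, source $u$ copies the $\mathbb F^P$ part of the incoming message. Its $\mathbb F^N$ part is a new uniform vector $(\xi_{suv})_{v\le N}$.
- **Pair tokens.** For $u<v$, one token holds $y_{suv}:=\xi_{suv}+\xi_{svu}$ in slot $(s,u,v)$ and zero elsewhere.
- **A sum tree.** There are $2h$ layers. Each is formed by partitioning the preceding layer into as few sets of size at most $m$ as possible and summing each set. The last layer is a single token, which also adds the incoming message.

Here $D=2h+2$, so Lemma 4 gives depth at most $8h+2$. The length is $\Theta(N^3)$, and $\log q$ has the stated size.

Under $p_0$, every token is a linear function of the uniform vector $\xi$. Every source of stage $s$ contains all pair sums from earlier stages. For a fixed set $O$ of positions, a linear functional of $\xi$ is either determined by $x_O$ or uniform given $x_O$.

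Fix an ordered partition $\sigma=(S_1,\dots,S_T)$ of the positions, with $T<N$, and let $O_t=S_1\cup\dots\cup S_{t-1}$. Call round $t$ *conflicting* if there are distinct $i,i'\in S_t$ and a linear functional of $\xi$ that is determined by $(x_{O_t},x_i)$, and by $(x_{O_t},x_{i'})$, but not by $x_{O_t}$.

**Some round is conflicting.** Suppose not. Since $T<N$, each stage $s$ has two sources $u<v$ in a common round $t_s$.

Adding a constant to $\xi_{suv}$ and subtracting it from $\xi_{svu}$ changes only these two sources. So $x_{O_{t_s}}$ does not determine $\xi_{suv}$. If it determined $y_{suv}$, then either source would determine $\xi_{suv}$, giving a conflict. Hence $y_{suv}$ is undetermined before round $t_s$.

For $s<N$, both chosen sources of stage $s+1$ contain $y_{suv}$. To avoid a conflict, it must be determined before round $t_{s+1}$. Thus $t_1<\dots<t_N$, contradicting $T<N$.

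**A conflict forces small overlap.** Let $\nu_\sigma$ be the law obtained by forcing the decoder to select $S_1,\dots,S_T$ while keeping its token distributions. Define these arbitrarily on unreachable histories.

At a conflicting round, let $U$ and $U'$ be the two computations of the functional, extended arbitrarily off the support of $p_0$. Given $x_{O_t}$, they are equal and uniform under $p_0$. Under $\nu_\sigma$, they are conditionally independent, with some laws $\alpha,\alpha'$. Overlap can only increase under the map $x\mapsto(x_{O_t},U,U')$. Using $\min(a,b)\le\sqrt{ab}$ and Cauchy–Schwarz,

$$\sum_x\min\{p_0(x),\nu_\sigma(x)\}\le\sum_{x_{O_t}}\sqrt{p_0(x_{O_t})\nu_\sigma(x_{O_t})}\sum_{c\in\mathbb F}\sqrt{\frac{\alpha(c)\alpha'(c)}Q}\le Q^{-1/2}.$$

Selection probabilities are at most one, so $\hat p\le\sum_\sigma\nu_\sigma$ pointwise. There are at most $N^L$ partitions. Therefore

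$$1-\mathrm{TV}(p_0,\hat p)\le N^LQ^{-1/2}\le\delta/2.$$

Together with $\mathrm{TV}(p,p_0)\le\delta/2$, this proves (i).

### C.3 The stages for part (ii)

Let $\mathcal V=\{0,1\}$, let the initial message be $1$, and let each stage be one token that copies its message. Lemma 4 gives depth at most $4h$. We have $p(1^L)\ge1-\delta$, and there are at least $\max\{m^h,L/(4m+1)\}$ items.

On output $1^L$, no token is settled while the preceding item is fully masked. Indeed, the all-one completion prescribes $1$, whereas setting the preceding item to zero prescribes $0$. So the settled decoder does not touch item $n$ before round $n$.

With probability at least $1-L\beta$, the clocks at every position select the prescribed value for both possible prescriptions. Then $\Phi$ is the noiseless map and $X=1^L$. Starting from the all-zero draft, induction shows that item $n$ is zero in $Y^t$ for all $t<n$. □

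## D PROOF OF THEOREM 3

For a map $\Psi$ from a product space to itself, its *local graph* at $y$ has an edge $j\to i$ if substituting $y_j$ can change $\Psi_i(y)$. Shih & Dong (2005) proved that a map on $\{0,1\}^n$ whose local graphs are all acyclic has exactly one fixed point.

The same holds on $\mathcal V^L$. Two distinct fixed points $x,x'$ would span a Boolean cube on the coordinates where they differ. Identify $x_i$ with $0$ and $x'_i$ with $1$. The map with coordinates $\mathbf 1\{\Psi_i(y)=x'_i\}$ would then have acyclic local graphs and two fixed points. For existence, identify $\mathcal V$ with $\mathbb Z_q$. Every shifted map $\Psi+c$ has the same local graphs, and hence at most one fixed point. So $y\mapsto y-\Psi(y)$ is injective and therefore takes the value zero.

**Normalization.** The local graphs of $\Phi$ are subgraphs of the graphs $G(y)$. Thus $\Phi$ has a unique fixed point $X$, and

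$$\Pr(X=x)=\Pr(\Phi(x)=x)=\prod_i\phi_i(x_i\mid x).$$

**Locality.** Suppose that changing only the clocks at $a$ changes the fixed point from $x$ to $x'$, where $x_b\ne x'_b$ and $b\ne a$. Replace $\Phi_a$ by the rule that outputs $x_a$ if $y_b=x_b$, and $x'_a$ otherwise. The new map fixes both $x$ and $x'$, so it has a local cycle at some $y$. This cycle must use $b\to a$. Its remainder is a path from $a$ to $b$ in $G(y)$, with at most $d$ vertices.

By Lemma 1(c), the union of all the graphs has in-degree at most $K$. Hence at most $\sum_{r<d}K^r\le q^{3kd}$ positions, including $b$, have clocks that can affect $X_b$.

**An example that cannot be followed.** Let $L=4$ and $\mathcal V=\{1,2,3,4\}$. Let $\phi_i$ be uniform unless the other three tokens all equal $i$, in which case it is a fixed positive nonuniform law.

An edge $j\to i$ requires both positions outside $\{i,j\}$ to hold $i$. So at most two positions have incoming edges, and any cycle has length two. Such a cycle would require the other two positions to hold both $i$ and $j$. All graphs are therefore acyclic.

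No position is settled at the all-mask state. By the argument in Appendix A, every positive decoder violates an edge with positive probability. □

## E PROOF OF PROPOSITION 2

Take the law $p_0$ of Appendix C.2 with $m=2$, and follow each original token by three copies. The lower bound still applies. Assign each source to the first round containing any of its four tokens, and note that the shift of $\xi_{suv}$ and $\xi_{svu}$ changes only the eight tokens of those two sources. Choose $Q$ and the mixing weight $\beta$ using the new length.

In both teachers below, a copy reads only its original, and an original reads only earlier triples of copies.

(i) An original outputs $0$ if some earlier triple contains two different visible symbols. Otherwise it applies its old rule to the common values of the triples. A copy of a hidden token outputs $0$.

If all earlier triples are unanimous, hiding one token does not affect an original. Otherwise, hiding a token matters only if it is the unique dissenter in the first non-unanimous triple. So all edges into originals leave a single position. The in-degree is at most one, and the longest possible path is original, dissenter, original, copy.

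(ii) An original applies its old rule to the majorities of the earlier triples, using $0$ where there is no majority. When all triples are unanimous, no substitution changes a majority. The only edges then run from originals to their copies. This holds throughout the support of the noiseless law, which has probability at least $1-\delta$ after mixing. □

## F PROOF OF PROPOSITION 3

**Training on $G$.** Let $x_1,x_2$ be fair bits, and let $\phi_3$ take two different positive values according to $x_1\wedge x_2$. The graph of $(0,0,c)$ is empty, and the graph of $(1,0,c)$ has the single edge $2\to3$.

The training process can reveal the first sequence in order $(3,2,1)$ and the second in order $(2,3,1)$. Both runs pass through $(\texttt{MASK},0,c)$. The optimal student gives positive probability to every transition of either run. It can therefore produce $(1,0,c)$ in order $(3,2,1)$, violating $2\to3$.

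**Training on $G^+$.** Call the sets committed by the settled decoder its *blocks*. A nonterminal training state $z$ reveals the first $t-1$ blocks and a proper subset of block $t$, for some $t$. Each block is determined by the tokens in earlier blocks. So all completions of $z$ share their first $t$ blocks, reach $z$ with the same probability, and have the same ready positions there.

The optimal student thus selects uniformly among the remaining positions of block $t$, and its token law is $p(x_i\mid z)$. The settled decoder generates $p$ and samples block $t$ independently given the earlier blocks. Hence $p(x_i\mid z)$ is the settled conditional $\phi_i$.

The student selects only settled positions, so it violates no edge of $G$. Committing its whole selection support in each round reproduces the settled decoder, and Theorem 1 applies. □
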